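\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\CQ}{\mathsf{CQ}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\scol}{\operatorname{scol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hgt}{\operatorname{ht}}

\title{Reverse Engineering Conjunctive Queries beyond Bounded Treewidth:
Decidable Sparse Relaxations of Classes with an Excluded Topological Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Query by example (QBE) asks for a query that selects given positive examples and no negative
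ones. It is decidable for arbitrary conjunctive queries (CQs) and for CQs of bounded treewidth,
but a theorem of Slofstra makes it undecidable for planar CQs. We show that decidability can be
recovered without giving up sparsity. For every graph $H$, the graphs that exclude $H$ as a
topological minor are contained in a larger class, still of bounded expansion, for whose CQs both
QBE and definability are decidable in elementary time. The same holds for graphs drawn with a
bounded number of crossings per edge. In particular, an algorithm can either return a sparse
explanation or certify that there is no planar one. The proof rests on a structural result: in a
$p$-colored graph of the larger class, vertices of equal color can be identified so that the
treewidth becomes bounded in terms of $p$ while the graph stays in the class. The algorithm extends
to unions of CQs and to conjunctive regular path queries. Finally, the graphs of any fixed maximum
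degree are contained in a class of bounded expansion with computable most specific explanations.
No class of bounded expansion that contains all trees has this property.
\end{abstract}

\section{Introduction}

Users who cannot write a query can often point to tuples that it should and should not return.
In {\em query by example} (QBE) we receive a database $\D$ and relations $S^+$ and $S^-$ over it,
and we look for an {\em explanation}: a query that selects all of $S^+$ and nothing from $S^-$.
{\em Definability} is the case in which every tuple outside $S^+$ is negative. For conjunctive
queries (CQs) both problems are coNEXPTIME-complete \cite{Willard,CD15}. If there is an
explanation, then the direct product of the positive examples is one, but this query can be
arbitrarily dense.

Barcel\'o and Romero \cite{BR} studied explanations with restricted structure. They proved that a
pebble game characterizes the existence of explanations of treewidth at most $k$, and that the
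resulting problems are EXPTIME-complete. There are related algorithms for CQs of bounded
generalized hypertree width \cite{BBDK} and for tree-shaped CQs \cite{CDFL}. All these classes are
defined by tree decompositions of bounded width, and it is natural to ask whether reverse
engineering of structured queries has to stop there.

The next candidates are the planar CQs, the CQs of bounded degree and, more generally, the CQs that
exclude a topological minor. These classes have {\em bounded expansion}, a standard notion of
sparsity that has a specific meaning for reverse engineering. Ten Cate and Dalmau \cite{CD22}
showed that within a class of bounded expansion, over a fixed schema, every CQ is determined up to
equivalence by finitely many labeled examples. This fails in the class of all CQs.

Unfortunately, QBE is undecidable for planar CQs. As we recall in Section~\ref{sec:planar}, this
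follows from a theorem of Slofstra \cite{Slofstra}. So the class of all CQs is decidable but not
sparse, and the planar CQs are sparse but not decidable. Since grids can encode computations, one
might expect the same of every sparse class that contains the planar CQs.

\medskip
\noindent
{\bf Our contributions:} We prove that this is not so. For a class $\C$ of graphs, let $\CQ(\C)$
consist of the CQs whose Gaifman graph is in $\C$. A {\em folding} of a colored graph is obtained
by identifying nonadjacent vertices of equal color. A graph is {\em $\ell$-planar} if it can be
drawn in the plane with at most $\ell$ crossings on each edge.

\begin{theorem}\label{thm:main}
Let $\C$ be the class of graphs that exclude a fixed graph $H$ as a topological minor, or the class
of $\ell$-planar graphs for a fixed $\ell$. There is a subgraph-closed class $\R\supseteq\C$ such
that:
\begin{enumerate}
\item $\R$ has bounded expansion.
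\item For some elementary function $g$, every $p$-colored graph in $\R$ has a folding that belongs
to $\R$ and has treewidth at most $g(p)$.
\item QBE and definability for $\CQ(\R)$ are decidable in elementary time, with the schema and the
arity as part of the input. If there is an explanation, then one can be computed and evaluated in
elementary time.
\end{enumerate}
\end{theorem}

The theorem relaxes the class $\C$ and does not decide QBE for $\C$ itself. For $\C$ it gives an
algorithm that either returns an explanation from a fixed sparse class or correctly reports that
$\CQ(\C)$ contains none. To our knowledge, no class of bounded expansion containing the grids was
previously known to have a decidable QBE problem.

The difficulty is to obtain items 1 and 2 together. Identifying all vertices of each color makes
the treewidth smaller than $p$, but it can produce the clique $K_p$, whereas the sparsity of $\R$
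must not depend on $p$. Moreover, every graph that we add to $\C$ supports new explanations, which
must be folded in turn. We proceed as follows.

\begin{enumerate}
\item We define {\em scaffolds}, which certify sparsity by giving one partial ranking of the
vertices for each radius. A graph can be folded at a large radius with no loss at all in the
certificates for smaller radii. This yields a class that is closed under the foldings we need.
\item We derive a QBE test for this class. It only has to search among explanations whose
treewidth is bounded in terms of the input.
\item We construct scaffolds for graphs on surfaces, by cutting them recursively along sets that
are thin when measured from the earlier cuts. The structure theorem of Grohe and Marx \cite{GM}
then takes us to all classes with an excluded topological minor.
\end{enumerate}

We also extend the test to unions of CQs and to conjunctive regular path queries. For bounded
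degree we obtain a sparse substitute for the direct product, that is, a computable most specific
explanation.

Our foldings are related to the universal graphs of H\"aggkvist and Hell \cite{HH} and to the
restricted dualities of Ne\v{s}et\v{r}il and Ossona de Mendez \cite{NO}. These constructions map
sparse graphs to a finite target, without keeping the targets in a fixed sparse class. As
Theorem~\ref{thm:canonical} shows, finite targets cannot be kept sparse even for colored trees.
This is why item 2 bounds the treewidth of the folding and not its size.

\medskip
\noindent
{\bf Organization:} Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:planar} treats
planar CQs. We define the relaxed class in Section~\ref{sec:class} and its test in
Section~\ref{sec:test}. Section~\ref{sec:members} completes the proof of Theorem~\ref{thm:main}.
Extensions are in Section~\ref{sec:ext} and open problems in Section~\ref{sec:future}.

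\section{Preliminaries}\label{sec:prelim}

{\bf Databases and conjunctive queries.}
A database $\D$ is a finite nonempty set of relational facts, and $|\D|$ is its number of elements.
A CQ $q(\bar x)$ is an existentially quantified conjunction of relational atoms without constants.
A tuple $\bar a$ is in $q(\D)$ if some homomorphism from the atoms of $q$ to $\D$ sends $\bar x$ to
$\bar a$. We then say that $q$ {\em selects} $\bar a$. A CQ $q'$ is {\em contained} in $q$ if
$q'(\D)\subseteq q(\D)$ for all $\D$. Equivalently, $q$ has a homomorphism to $q'$ that fixes
$\bar x$.

As in \cite{BR}, the {\em Gaifman graph} $G(q)$ has the quantified variables of $q$ as vertices,
and two of them are adjacent if they occur in a common atom. Thus
$\CQ(\C)=\{q \mid G(q)\in\C\}$.

\medskip
\noindent
{\bf Graphs and sparsity.}
Graphs are finite and simple unless we say otherwise. We write $\tw(G)$ for the treewidth of $G$,
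and $N(U)$ for the set of vertices outside $U$ that have a neighbor in $U$. A graph $H$ is a
{\em topological minor} of $G$ if a subdivision of $H$ is a subgraph of $G$.

Given a linear order on $V(G)$, a vertex $u$ is {\em strongly $r$-reachable} from $v$ if $u\le v$
and some path of length at most $r$ from $v$ to $u$ has all its inner vertices greater than $v$.
The number $\scol_r(G)$ is the least $s$ such that, in some order, at most $s$ vertices are
strongly $r$-reachable from each vertex. A class has {\em bounded expansion} if and only if
$\scol_r$ is bounded on it for every $r$ \cite{Zhu}. We take this as the definition. It is standard
that $\scol_r(G)\le\tw(G)+1$. A function is {\em elementary} if it can be computed in time bounded
by a tower of exponentials of fixed height.

\medskip
\noindent
{\bf The QBE and definability problems.}
An {\em explanation} for $n$-ary relations $S^+$ and $S^-$ over $\D$ is a query $q$ with
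$S^+\subseteq q(\D)$ and $S^-\cap q(\D)=\emptyset$.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & {\sc $\CQ(\C)$-query-by-example}\\
{\small INPUT}: & A database $\D$ and $n$-ary relations $S^+,S^-$ over $\D$\\
{\small QUESTION}: & Does $\CQ(\C)$ contain an explanation for $S^+$ and $S^-$?
\end{tabular}}
\end{center}

\noindent
The problem {\sc $\CQ(\C)$-definability} asks for $q(\D)=S^+$ instead. It reduces to QBE in
exponential time by listing all tuples outside $S^+$, so it suffices to give algorithms for QBE.

\medskip
\noindent
{\bf Foldings.}
A {\em $p$-coloring} of $G$ is any map $c:V(G)\to\{1,\dots,p\}$. A {\em folding} of $(G,c)$ is
obtained by partitioning $V(G)$ into independent monochromatic sets and turning each set into one
vertex. Two sets are adjacent if $G$ has an edge between them. Foldings preserve explanations:

\begin{lemma}\label{lem:expl}
Let $q$ be an explanation for $S^+$ and $S^-$ over $\D$, let $p=|\D|^{|S^+|}$, and let $G$ be a
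supergraph of $G(q)$. There is a $p$-coloring $c$ of $G$ such that, for every folding $G'$ of
$(G,c)$, some explanation $q'$ is contained in $q$ and satisfies $G(q')\subseteq G'$.
\end{lemma}

\begin{proof}
For each $\bar a\in S^+$ fix a homomorphism $h_{\bar a}$ that witnesses $\bar a\in q(\D)$. Color
each quantified variable $y$ by the tuple $(h_{\bar a}(y))_{\bar a\in S^+}$, and color the other
vertices of $G$ arbitrarily. Obtain $q'$ from $q$ by identifying variables as the folding does.
Every $h_{\bar a}$ is constant on the identified sets, so $q'$ selects $S^+$. Since $q$ maps
homomorphically to $q'$, the query $q'$ is contained in $q$ and selects nothing from $S^-$.
\end{proof}

\section{Query by example for planar CQs}\label{sec:planar}

We first explain why a relaxation is needed. The following is a translation of a result of Slofstra
\cite{Slofstra}, and we claim no novelty for it. Man\v{c}inska and Roberson \cite{MR} proved its
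analogue for homomorphism counts.

\begin{proposition}\label{prop:planar}
QBE and definability are undecidable for the CQs with a planar Gaifman graph.
\end{proposition}

\begin{proof}
Consider a system of equations $e$ of the form $\sum_{j\in V_e}x_j=\beta_e$ over $\mathbb Z_2$.
Its {\em solution group} is generated by involutions $x_j$ and a central involution $J$. The
relations say that the variables of each equation $e$ commute and have product $J^{\beta_e}$. It is
undecidable whether $J=1$ in this group \cite{Slofstra}.

A {\em diagram} is a plane multigraph whose vertices are labeled by equations and whose edges are
labeled by variables that occur in the equations at both ends. It is {\em solvable} if each vertex
can be given a solution of its own equation so that the solutions at the ends of each edge agree on
the label of the edge. We claim that $J=1$ if and only if some diagram is unsolvable.

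If $J=1$, the van Kampen lemma for solution groups \cite{Slofstra} gives a diagram in which the
edge ends at each vertex carry each variable of its equation exactly once and the right-hand sides
sum to $1$. This diagram is unsolvable. Conversely, in an unsolvable diagram some set of vertex and
edge constraints sums to $0=1$. Keep only the edges in this set. The product of the labels around a
vertex labeled $e$ is then $J^{\beta_e}$ if its constraint is in the set, and $1$ otherwise. These
central elements multiply to $J$. Contracting an edge that is not a loop multiplies the elements at
its two ends. In the end only noncrossing loops remain, and their labels cancel. Hence $J=1$.

Now build a database $\D$. Its elements are $s^+$, $s^-$, the equations $e$, and the pairs
$(e,\alpha)$ in which $\alpha:V_e\to\mathbb Z_2$ solves $e$. It has the facts $R(s^+,e)$ and
$P_e(e)$, and $E_j(e,e')$ for $j\in V_e\cap V_{e'}$. It also has the facts $R(s^-,(e,\alpha))$ and
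$P_e((e,\alpha))$, and $E_j((e,\alpha),(e',\alpha'))$ whenever $j\in V_e\cap V_{e'}$ and
$\alpha(j)=\alpha'(j)$. Let $S^+=\{s^+\}$ and $S^-=\{s^-\}$.

An unsolvable diagram, together with an atom $R(x,v)$ for each vertex $v$, is a planar CQ $q(x)$
with $q(\D)=S^+$. Suppose instead that all diagrams are solvable, and that $h$ witnesses
$s^+\in q(\D)$ for a planar CQ $q$. The variables that $h$ sends to equations form a diagram. Send
them to the pairs given by a solution of this diagram, and replace the value $s^+$ by $s^-$. This
shows that $s^-\in q(\D)$.
\end{proof}

\section{A sparse relaxation that can be folded}\label{sec:class}

In this section we define the class $\R$ and prove items 1 and 2 of Theorem~\ref{thm:main}. The
definition depends on an integer $t$ and on nondecreasing sequences $(m_p)_{p\ge1}$ and
$(k_p)_{p\ge1}$ of positive integers. We choose them in Section~\ref{sec:members}.

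\subsection{Scaffolds}

Consider a graph $G$ with maps $\rho_p:V(G)\to\{0,\dots,m_p\}$ for $p\ge1$. We call $\rho_p(v)$ the
{\em $p$-rank} of $v$, and we write $X_p$ for the set of vertices of positive $p$-rank. A vertex
$u\in X_p$ is a {\em $p$-ancestor} of $v$ if there is a path of length at most $p$ from $v$ to $u$
on which no vertex has larger $p$-rank than $u$. We call such a path a {\em witness}. Every vertex
of $X_p$ is a $p$-ancestor of itself. The maps form a {\em scaffold} if the following hold for
every $p$:
\begin{enumerate}
\item[(S1)] $\tw(G-X_p)\le k_p$, and $X_p\subseteq X_r$ for all $r\le p$.
\item[(S2)] No vertex has two $p$-ancestors of the same $p$-rank.
\item[(S3)] If $r\le p$ and $u\ne v$ is an $r$-ancestor of a vertex $v\in X_p$, then
$\rho_p(u)>\rho_p(v)$.
\end{enumerate}
Condition (S2) is a partial version of the local vertex rankings studied in \cite{KNS}. In a large
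grid, one may think of $X_p$ as a set of widely spaced rows that are ranked periodically. Let $\Sc$
be the class of graphs that have a scaffold. It is closed under subgraphs and disjoint unions.

\begin{lemma}\label{lem:sparse}
Every $G\in\Sc$ satisfies $\scol_r(G)\le m_r+k_r+1$ for all $r\ge1$.
\end{lemma}

\begin{proof}
Put $X_r$ first, by decreasing $r$-rank, and continue with an order that witnesses
$\scol_r(G-X_r)\le k_r+1$. Let $u$ be strongly $r$-reachable from $v$. Then $u$ is the least vertex
of the corresponding path. If $u\in X_r$, then $u$ is an $r$-ancestor of $v$, and there are at most
$m_r$ of these. Otherwise the path avoids $X_r$, which leaves at most $k_r+1$ choices for $u$.
\end{proof}

We fold a scaffold by identifying vertices whose ancestors look alike. To count the possibilities,
define
\[
n_{p,0}=0,\qquad n_{p,i+1}=p\,m_p^{\,p}\,(1+p\,n_{p,i})^{p\,m_p},\qquad n_p=n_{p,m_p}.
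\]
The number $n_p$ is at most doubly exponential in a polynomial of $p$ and $m_p$. It does not depend
on the sequence $(k_p)$.

\begin{lemma}\label{lem:fold}
Let $G$ have a scaffold and a $p$-coloring $c$. There is a folding $G'$ of $(G,c)$ that identifies
only vertices of $X_p$ and turns $X_p$ into at most $n_p$ vertices. Moreover,
$\rho_1,\dots,\rho_p$ are well defined on $G'$ and satisfy (S1)--(S3) there, up to level $p$.
\end{lemma}

\begin{proof}
We define the {\em type} of a vertex $v\in X_p$ by downward induction on $\rho_p(v)$. It records
$c(v)$ and $\rho_1(v),\dots,\rho_p(v)$. For every $r\le p$ and $1\le i\le m_r$, it also records
whether $v$ has an $r$-ancestor $u\ne v$ of $r$-rank $i$ and, if so, the type of $u$ and the length
of a shortest witness. Such a vertex $u$ is unique by (S2). By (S3) it lies in $X_p$ and has larger
$p$-rank than $v$, so its type is already defined. By induction on $i$, the vertices of $p$-rank
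greater than $m_p-i$ have at most $n_{p,i}$ types. Thus there are at most $n_p$ types.

By (S2), adjacent vertices of $X_p$ have different $p$-ranks. Identifying the vertices of each type
therefore gives a folding $G'$. Let $h:G\to G'$ be the quotient map. The ranks
$\rho_1,\dots,\rho_p$ are well defined on $G'$. For $r\le p$ we have $X_p\subseteq X_r$, so the
graph $G-X_r$ is unchanged and (S1) holds. For the other conditions we show that ancestors lift:

\begin{quote}
{\em Claim.} Let $r\le p$ and $v\in V(G)$. If $u'$ is an $r$-ancestor of $h(v)$ in $G'$ with a
witness of length $d$, then $v$ has an $r$-ancestor $u$ in $G$ with $h(u)=u'$ and a witness of
length at most $d$.
\end{quote}

We use induction on $d$. For $d=0$ take $u=v$. For $d>0$, the first edge of the witness is the image
of an edge $v_1w$ of $G$ with $h(v_1)=h(v)$. By induction, $w$ has an $r$-ancestor $u_1$ with
$h(u_1)=u'$ and a witness of length at most $d-1$. As $\rho_r(v_1)\le\rho_r(u_1)$, the vertex $u_1$
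is an $r$-ancestor of $v_1$ with a witness of length at most $d$. Also $u_1\ne v_1$, because
$u'\ne h(v)$. If $v=v_1$ we are done. Otherwise $v$ and $v_1$ lie in $X_p$ and have the same type.
Hence $v$ has an $r$-ancestor $u$ of the same type as $u_1$, with a witness of length at most $d$.
Then $h(u)=u'$, which proves the claim.

By the claim, two $r$-ancestors of $h(v)$ of equal $r$-rank lift to $r$-ancestors of $v$ of equal
$r$-rank, and these coincide. This gives (S2). An $r$-ancestor of $h(v)$ other than $h(v)$ lifts to
an $r$-ancestor of $v$ other than $v$, with the same ranks. This gives (S3).
\end{proof}

From now on we require that
\begin{equation}\label{eq:growth}
k_{p+1}\ \ge\ k_p+n_p\qquad\text{for all }p\ge1.
\end{equation}
The graph $G'$ of Lemma~\ref{lem:fold} then has treewidth at most $k_{p+1}$. Setting all ranks
above level $p$ to zero therefore completes $\rho_1,\dots,\rho_p$ to a scaffold of $G'$. We say
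that a scaffold of this form has {\em depth $p$}. In particular, $G'$ belongs to $\Sc$ again.

\subsection{Gluing along cliques}

We call $G$ a {\em $t$-tree over $\Sc$} if $V(G)$ has an ordered partition $P_1,\dots,P_s$ such
that, for every $j$, the graph $G[P_j]$ is in $\Sc$ and
\[
A_j\ =\ N(P_j)\cap(P_1\cup\dots\cup P_{j-1})
\]
is a clique with at most $t$ vertices. The class $\R$ consists of the subgraphs of $t$-trees over
$\Sc$. If only singleton parts were allowed, this would define the graphs of treewidth at most $t$.

\begin{proposition}\label{prop:R}
Let $G$ be a $t$-tree over $\Sc$. The following hold:
\begin{enumerate}
\item $\scol_r(G)\le m_r+k_r+t+1$ for all $r\ge1$.
\item For every $p$-coloring, $G$ has a folding of treewidth at most $k_{p+1}+t$ that is a $t$-tree
over $\Sc$ whose parts have scaffolds of depth $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
For item 1, list the parts in their order, and order each part as in Lemma~\ref{lem:sparse}. Let
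$u$ be strongly $r$-reachable from $v\in P_j$, and take a shortest path that shows this. Let $i$ be
the largest index of a part that the path meets. If $i>j$, then a maximal segment of the path inside
$P_i$ is preceded and followed by vertices of the clique $A_i$, so the path can be shortened. Hence
$i=j$ and all inner vertices are in $P_j$. So either $u\in A_j$, or $u$ is strongly $r$-reachable
from $v$ in $G[P_j]$.

For item 2, apply Lemma~\ref{lem:fold} to each part separately, and let $h:G\to G'$ be the
resulting quotient map. The neighbors of $h(P_j)$ in earlier parts form the clique $h(A_j)$, so
$G'$ is a $t$-tree over $\Sc$. We build a tree decomposition of $G'$ part by part. Take one of width
at most $k_{p+1}$ for $G'[h(P_j)]$, add $h(A_j)$ to all its bags, and attach it to an earlier bag
that contains the clique $h(A_j)$.
\end{proof}

Passing to subgraphs, we see that $\R$ has bounded expansion, and that every $p$-colored graph in
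$\R$ has a folding in $\R$ of treewidth at most $g(p)=k_{p+1}+t$.

\section{The relaxed test}\label{sec:test}

We now turn Proposition~\ref{prop:R} into an algorithm. We use two known facts about monadic
second-order logic (MSO).
\begin{itemize}
\item Given an MSO sentence and a number $k$, one can decide whether the sentence has a finite
model of treewidth at most $k$, and construct one if it does. The procedure uses tree automata, and
it takes elementary time when the number of quantifier alternations is bounded \cite{CE}.
\item The excluded minors for treewidth at most $k$ have size elementary in $k$ \cite{Lagergren}.
Hence an MSO sentence expressing $\tw\le k$, with a bounded number of alternations, can be computed
in elementary time.
\end{itemize}

Fix an input $(\D,S^+,S^-)$ and let $p=|\D|^{|S^+|}$. We encode a CQ $q(\bar x)$ as a structure
whose universe $V$ contains its quantified variables. For each relation symbol of $\D$ and each way
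of filling some of its positions with variables from $\bar x$, there is one relation on the
remaining positions. It may be nullary. The structure also has a graph $(V,E)$, a set $I\subseteq E$
of {\em inner} edges, an orientation $O$ of the other edges, and unary predicates that describe maps
$\rho_1,\dots,\rho_p$. Let $\varphi$ be an MSO sentence stating that:
\begin{enumerate}
\item[(a)] The maps give a scaffold of depth $p$ of the graph $(V,I)$.
\item[(b)] There is no $(u,v)\in O$ such that $u$ can be reached from $v$ along $I\cup O$.
\item[(c)] The $O$-successors of each component of $(V,I)$ form a clique of $(V,E)$ with at most
$t$ vertices.
\item[(d)] Distinct elements of an atom are adjacent in $(V,E)$, and every variable of $\bar x$
occurs in an atom.
\item[(e)] The encoded CQ selects every tuple of $S^+$ and no tuple of $S^-$.
\end{enumerate}
Condition (a) consists of the bounds $k_1,\dots,k_{p+1}$ on treewidth and of universal first-order
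conditions on short paths. In (e), a homomorphism to $\D$ is described by a partition of $V$ into
$|\D|$ sets. The number of alternations in $\varphi$ is thus independent of the input.

\begin{itemize}
\item \underline{Folded QBE test:} On input $(\D,S^+,S^-)$, it accepts if and only if $\varphi$ has
a finite model of treewidth at most $k_{p+1}+t$.
\end{itemize}

\begin{theorem}\label{thm:test}
Assume that the sequences $(m_p)$ and $(k_p)$ are elementary and satisfy \eqref{eq:growth}. The
folded QBE test accepts $(\D,S^+,S^-)$ if and only if $\CQ(\R)$ contains an explanation. The test
runs in elementary time. If it accepts, an explanation in $\CQ(\R)$ can be computed and evaluated
in elementary time.
\end{theorem}

\begin{proof}
Take a model of $\varphi$. By (b), the components of $(V,I)$ can be ordered so that every arc of
$O$ leads to a strictly earlier component. By (a) and (c), the graph $(V,E)$ is then a $t$-tree over
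$\Sc$. By (d) and (e), the encoded CQ is an explanation in $\CQ(\R)$.

Conversely, let $q$ be an explanation such that $G(q)$ is a subgraph of a $t$-tree $G$ over $\Sc$.
We may assume that $G$ is nonempty. Color $G$ as in Lemma~\ref{lem:expl}, and let $G'$ be the
folding from Proposition~\ref{prop:R}. There is an explanation $q'$ with $G(q')\subseteq G'$. Let
$I$ consist of the edges inside the parts of $G'$, and orient the other edges towards the earlier
part. Together with $q'$ and the ranks, this is a model of $\varphi$. Its Gaifman graph is $G'$, so
its treewidth is at most $k_{p+1}+t$.

The sentence $\varphi$ and the number $k_{p+1}+t$ can be computed in elementary time. The two facts
above give the bound on the running time, and a model of elementary size. The CQ that it encodes
can be evaluated by exhaustive search.
\end{proof}

\section{The graphs covered by the relaxation}\label{sec:members}

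It remains to choose the parameters so that $\R$ contains $\C$. We first show that a whole scaffold
can be derived from a single function on the vertices.

\subsection{Height functions}

Let $b$ be a function on the positive integers with positive integer values. A {\em $b$-height
function} of $G$ is a map $\hgt:V(G)\to\{0,1,2,\dots\}$ such that, for every $s\ge1$:
\begin{enumerate}
\item[(H1)] The vertices of height at most $s$ induce a graph of treewidth at most $b(s)$.
\item[(H2)] If $\hgt(v)>s$, then there are at most $b(s)$ vertices $u$ with $\hgt(u)>s$ and
$\dist(u,v)\le s$, and all of them satisfy $|\hgt(u)-\hgt(v)|\le s$.
\end{enumerate}
For example, if $G$ has maximum degree at most $\Delta$, where $\Delta\ge1$, then the constant map
with value $|V(G)|$ is a $b$-height function for $b(s)=(\Delta+1)^s$.

\begin{lemma}\label{lem:height}
For every elementary $b$ there are elementary sequences $(m_p)$ and $(k_p)$ that satisfy
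\eqref{eq:growth} and for which every graph with a $b$-height function belongs to $\Sc$.
\end{lemma}

\begin{proof}
Put $\theta_0=k_0=n_0=0$ and
\[
m_p=\prod_{r\le p}b(2r),\qquad
\theta_p=\theta_{p-1}+2p\,m_p+4p,\qquad
k_p=\max\{b(\theta_p),\,k_{p-1}+n_{p-1}\}.
\]
These sequences are elementary and nondecreasing, and \eqref{eq:growth} holds.

Let $G$ have a $b$-height function, and let $Y_p$ be the set of vertices of height greater than
$2p$. By (H2), we can greedily find a coloring $c_p$ of $Y_p$ with $b(2p)$ colors in which distinct
vertices at distance at most $2p$ get different colors. For $v\in Y_p$, let
$\pi_p(v)\in\{1,\dots,m_p\}$ be the position of $(c_1(v),\dots,c_p(v))$ in the lexicographic order.

A {\em $p$-step} leads from $v\in Y_p$ to $u\in Y_p$ if $\dist(u,v)\le p$ and $\pi_p(u)>\pi_p(v)$.
Let $X_p$ consist of the vertices that can be reached by zero or more $p$-steps from a vertex of
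height greater than $\theta_p$. Let $\rho_p$ equal $\pi_p$ on $X_p$ and $0$ elsewhere. A sequence of
$p$-steps has fewer than $m_p$ steps, and by (H2) each changes the height by at most $2p$. Hence
\begin{equation}\label{eq:high}
\hgt(v)>\theta_{p-1}+4p\qquad\text{for all }v\in X_p.
\end{equation}

We check the three conditions. By \eqref{eq:high} we have $X_p\subseteq X_{p-1}$ for $p\ge2$. The
vertices outside $X_p$ have height at most $\theta_p$, so (S1) follows from (H1). Two $p$-ancestors
of a vertex are at distance at most $2p$ and therefore differ under $c_p$. This gives (S2).

For (S3), let $r\le p$ and let $u\ne v$ be an $r$-ancestor of $v\in X_p$. Both vertices are in
$X_r\subseteq Y_r$, and their distance is at most $r$. By (H2) and \eqref{eq:high} we get
$\hgt(u)\ge\hgt(v)-2r>2p$, so $u\in Y_p$. We also have $\pi_r(u)\ge\pi_r(v)$ and
$c_r(u)\ne c_r(v)$. Thus $\pi_r(u)>\pi_r(v)$, and the lexicographic order gives
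$\pi_p(u)>\pi_p(v)$. So a $p$-step leads from $v$ to $u$. It follows that $u\in X_p$ and
$\rho_p(u)>\rho_p(v)$.
\end{proof}

\subsection{Graphs on surfaces}

A {\em layering} of a graph is a map $\lambda$ from its vertices to the integers that changes by at
most one along each edge. Its {\em layers} are the preimages of single integers. We use the
following facts.
\begin{enumerate}
\item[(F1)] A graph of Euler genus at most $\gamma$ has a layering and a tree decomposition in
which each bag has at most $2\gamma+3$ vertices in each layer \cite{DMW}.
\item[(F2)] Such a graph has no $K_{3,2\gamma+3}$ minor. This follows from Euler's formula.
\item[(F3)] Given a tree decomposition of a graph, a family of connected vertex sets and a number
$d$, either $d+1$ of the sets are pairwise disjoint or the union of at most $d$ bags meets all of
them \cite{RS5}.
\end{enumerate}

The next proof partitions the graph recursively. Its bookkeeping with connected sets and minimal
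hitting sets is due to Illingworth, Scott and Wood \cite{ISW}, and similar partitions underlie the
product structure of planar graphs \cite{DJMMUW}. There, the parts are thin with respect to one
fixed decomposition or layering. We choose a new layering in every region and measure heights from
the boundary of that region. This keeps the high vertices of different parts far apart.

\begin{lemma}\label{lem:genus}
Let $G$ have Euler genus at most $\gamma$, let $z\in V(G)$, and put $w=6(2\gamma+2)(2\gamma+3)$.
Then $G$ has a $b$-height function, for $b(s)=4w(s+1)$, such that $\hgt(v)\le\dist(v,z)$ for all
$v$.
\end{lemma}

\begin{proof}
We divide $V(G)$ into {\em parts}. At each stage, the components of the graph induced by the
unassigned vertices are called {\em regions}. We maintain that every region $U$ has at most three
{\em guards}. These are pairwise disjoint connected subsets of $V(G)\setminus U$ that cover $N(U)$,
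and each of them meets $N(U)$ in a nonempty subset of a single part. Initially the regions are the
components of $G$, and they have no guards.

In each step we take a region $U$, choose a nonempty part $Y\subseteq U$, and define a map
$\phi:U\to\{0,1,\dots\}$ such that:
\begin{enumerate}
\item[(i)] $\phi$ changes by at most one along the edges of $G[U]$;
\item[(ii)] $\phi(u)\le\dist(u,V(G)\setminus U)$ for all $u\in U$;
\item[(iii)] $\phi$ takes each value at most $w$ times on $Y$.
\end{enumerate}
We then set $\hgt=\phi$ on $Y$. The components of $G[U\setminus Y]$ become regions. Guards without
a neighbor in a new region are discarded.

\smallskip
{\em At most two guards.} Let $Y$ be a single vertex of $U$, which in the first step is $z$, and let
$\phi=0$. The old guards and $Y$ serve as guards for the new regions.

\smallskip
{\em Three guards $W_1,W_2,W_3$.} Obtain a minor $M$ from $G[U\cup W_1\cup W_2\cup W_3]$ by
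contracting each $W_i$ to a vertex $w_i$. Take a layering $\lambda$ and a tree decomposition of $M$
as in (F1), and put
\[
\phi(u)=\min_{i}|\lambda(u)-\lambda(w_i)|.
\]
This map satisfies (i). It satisfies (ii) because every path that leaves $U$ enters a guard.

Call a connected subset of $U$ {\em linking} if it has a neighbor in each guard. The set $U$ is
linking. By (F2) there are no $2\gamma+3$ disjoint linking sets, so by (F3) the union of at most
$2\gamma+2$ bags meets all linking sets. Let $Y$ be an inclusion-minimal subset of this union that
still meets all of them. Then $\emptyset\ne Y\subseteq U$. Each value of $\phi$ occurs in at most
six layers, so (iii) holds.

We must find guards for a component $U'$ of $G[U\setminus Y]$. It is not linking, so we may assume
that it has no neighbor in $W_3$. By minimality, for each $y\in Y$ some linking set meets $Y$ only
in $y$. Inside this set take a path $Q_y$ from $y$ to a vertex that has a neighbor in $W_3$. If
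$Q_y-y$ is nonempty, it lies in a component of $G[U\setminus Y]$ that has a neighbor in $W_3$, and
hence not in $U'$. Therefore
\[
W_3'=W_3\cup\bigcup_{y\in Y}V(Q_y)
\]
is connected, is disjoint from $U'$, $W_1$ and $W_2$, and satisfies $W_3'\cap N(U')\subseteq Y$.
Since $N(U')\subseteq W_1\cup W_2\cup Y$, the sets $W_1,W_2,W_3'$ serve as guards for $U'$.

\smallskip
This completes the construction. The sets $Y\cup N(U)$, arranged along the recursion, form a tree
decomposition of each component of $G$. Each bag is contained in at most four parts. By (iii) it
has at most $4w(s+1)$ vertices of height at most $s$. This proves (H1).

For (H2), let $u$ and $v$ have height greater than $s$ and distance at most $s$. If they were in
different parts, the one assigned first would lie outside the region in which the other was
assigned, and (ii) would give $\dist(u,v)>s$. So they are in the same part, chosen in some region
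$U$. By (ii), a shortest path between them stays in $U$. By (i), their heights differ by at most
$s$. By (iii), for a given $v$ there are at most $w(2s+1)\le b(s)$ such vertices $u$.

Finally, $z$ has height $0$ and lies in no region after the first step. So (ii) gives
$\hgt(v)\le\dist(v,z)$.
\end{proof}

\subsection{Excluded topological minors and crossings}

A graph is {\em $k$-nearly embedded} if it is a union $G_0\cup G_1\cup\dots\cup G_l$, with
$l\le k$, of the following form. The graph $G_0$ is embedded in a surface of Euler genus at most
$k$. The {\em vortices} $G_1,\dots,G_l$ are pairwise disjoint. The vertices
$x_{i,1},x_{i,2},\dots$ that $G_i$ shares with $G_0$ lie in this order on the boundary of a disc,
and the interiors of these discs are disjoint from each other and from $G_0$. Each vortex $G_i$ has
a path decomposition $B_{i,1},B_{i,2},\dots$ of width at most $k$ with $x_{i,j}\in B_{i,j}$.

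The {\em torso} of a bag in a tree decomposition is the subgraph that the bag induces, with its
intersection with each adjacent bag turned into a clique. The next result extends the structure
theorem of Robertson and Seymour \cite{RS16}.

\begin{theorem}[Grohe and Marx \cite{GM}]\label{thm:GM}
For every graph $H$ there is a $k$ such that every graph that excludes $H$ as a topological minor
has a tree decomposition with the following properties. Adjacent bags share at most $k$ vertices.
After the deletion of at most $k$ vertices, each torso has maximum degree at most $k$ or is
$k$-nearly embedded.
\end{theorem}

\begin{lemma}\label{lem:vortex}
For all $k$ and $\ell$ there is a linear function $b$ such that all $k$-nearly embedded graphs and
all $\ell$-planar graphs have $b$-height functions.
\end{lemma}

\begin{proof}
Let $G$ be $k$-nearly embedded. Obtain $G^+$ from $G_0$ by adding the edges $x_{i,j}x_{i,j+1}$ and a
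new vertex $z$ adjacent to all $x_{i,j}$. We can place a copy of $z$ in each disc and identify the
copies through handles, so $G^+$ has Euler genus at most $3k$. Let $\hgt$ be the $b_0$-height
function that Lemma~\ref{lem:genus} gives for $G^+$ and $z$. Give height $0$ to the vertices of $G$
outside $G_0$. All $x_{i,j}$ have height at most $1$.

For (H1), take a tree decomposition of width at most $b_0(s)$ for the vertices of $G^+$ of height at
most $s$. Add $B_{i,j}$ to every bag that contains $x_{i,j}$, and delete $z$. The indices $j$ for
which $B_{i,j}$ contains a given vertex form an interval, and the corresponding vertices $x_{i,j}$
form a path in $G^+$. So the result is a tree decomposition for the vertices of $G$ of height at
most $s$. Its bags have size at most $(k+1)(b_0(s)+1)$.

For (H2), let $\hgt(v)>s$. Then $v$ is at distance greater than $s$ from $z$ in $G^+$, and hence at
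distance at least $s$ from every $x_{i,j}$ in $G_0$. So the paths of $G$ of length at most $s$ that
start in $v$ are paths of $G_0$, and (H2) is inherited from $G^+$.

Now let $G$ be $\ell$-planar, drawn so that no three edges cross at one point. Turning the crossings
into vertices gives a planar graph $G^\times$, which has a $b_0$-height function $\hgt$ by
Lemma~\ref{lem:genus}. For $v\in V(G)$, let $S_v$ consist of $v$ and the crossings on the edges at
$v$. Each $S_v$ is connected in $G^\times$, and each vertex of $G^\times$ is in at most four of these
sets. If $uv$ is an edge of $G$, then $S_u$ and $S_v$ intersect or are adjacent. Let $\mu(v)$ be a
highest vertex of $S_v$, let $L=3\ell+1$, and put $\hgt'(v)=\lceil \hgt(\mu(v))/L\rceil$.

If $\hgt'(v)\le s$, then all of $S_v$ has height at most $Ls$. Take a tree decomposition of width at
most $b_0(Ls)$ for the vertices of $G^\times$ of height at most $Ls$, and replace each vertex $x$ by
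the vertices $v$ with $x\in S_v$ and $\hgt'(v)\le s$. This gives (H1) for $\hgt'$, with bags of size
at most $4(b_0(Ls)+1)$. If $u$ and $v$ are at distance at most $s$ in $G$, then $\mu(u)$ and $\mu(v)$
are at distance at most $(\ell+1)s+2\ell\le Ls$ in $G^\times$. Hence (H2) for $\hgt$ at $Ls$ gives
(H2) for $\hgt'$ at $s$, with the bound $4b_0(Ls)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:R} and Theorem~\ref{thm:test}, it suffices to find $t$ and elementary
sequences satisfying \eqref{eq:growth} such that $\C\subseteq\R$. For the $\ell$-planar graphs,
Lemmas~\ref{lem:height} and~\ref{lem:vortex} give $\C\subseteq\Sc$.

For an excluded topological minor, take $k\ge1$ from Theorem~\ref{thm:GM} and put $t=2k$. By the
same lemmas and the example before Lemma~\ref{lem:height}, we can choose the sequences so that $\Sc$
contains all graphs of maximum degree at most $k$ and all $k$-nearly embedded graphs.

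Let $G\in\C$, and root the decomposition of Theorem~\ref{thm:GM}. For a bag $B$, let $A$ be its
intersection with the parent bag, which is empty at the root, and let $Z$ be the set of vertices
deleted from its torso. Obtain $\widehat G$ from $G$ by turning every set $A\cup Z$ into a clique.
Visit the bags so that parents come before children. At $B$, list the vertices of $Z\setminus A$ as
singleton parts, and then list the part $B\setminus(A\cup Z)$ if it is nonempty. An added edge
between two vertices of this last part comes from another bag, so it is an edge of the torso of $B$.
The part therefore induces a subgraph of the torso minus $Z$, which is in $\Sc$. The earlier
neighbors of each part listed at $B$ lie in the clique $A\cup Z$, which has at most $t$ vertices. So
$\widehat G$ is a $t$-tree over $\Sc$, and $G\in\R$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Unions and conjunctive regular path queries}

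A {\em conjunctive regular path query} (CRPQ) is evaluated over an edge-labeled directed graph $\G$.
Its atoms have the form $L(x,y)$ for a regular language $L$, and they ask for a path from $x$ to $y$,
not necessarily simple, whose label is in $L$. Its Gaifman graph is defined as for CQs.

\begin{corollary}
Let $\R$ be as in Theorem~\ref{thm:main}. QBE and definability are decidable in elementary time for
finite unions of queries from $\CQ(\R)$, and for the CRPQs whose Gaifman graph is in $\R$.
\end{corollary}

\begin{proof}
A union exists if and only if each single positive example can be explained against $S^-$.

Every word defines a binary relation on the nodes of $\G$. We can compute all these relations by
closing the identity and the edge relations under composition. The relations defined by regular
languages are exactly their unions. Let $\D$ have one relation symbol for each such union. Every
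CRPQ over $\G$ corresponds to a CQ over $\D$ with the same Gaifman graph and the same answers, and
conversely. So Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Canonical explanations}

Among all CQs that select $S^+$, the direct product of the positive examples is the most specific
one. Say that a class $\F$ of graphs has {\em canonical explanations} if, whenever some query in
$\CQ(\F)$ selects $S^+$ over $\D$, one such query $q^*$ is contained in all the others. The QBE test
then has its classical form: $\CQ(\F)$ contains an explanation if and only if $q^*$ exists and
selects no negative example.

\begin{theorem}\label{thm:canonical}
The following hold:
\begin{enumerate}
\item For every $\Delta$, the graphs of maximum degree at most $\Delta$ are contained in a class
$\F$ of bounded expansion that has canonical explanations. They can be computed from $\D$ and $S^+$.
\item No class of bounded expansion that contains all trees has canonical explanations.
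\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, choose a computable nondecreasing sequence with
$m_p\ge\prod_{r\le p}(\Delta+1)^{2r}$ and $m_{p+1}\ge n_p$. Let $\F$ consist of the graphs that have
a scaffold in which all ranks are positive. This class is closed under subgraphs and disjoint
unions, and it has bounded expansion by Lemma~\ref{lem:sparse}. In a graph of maximum degree at most
$\Delta$, the colorings $c_p$ from the proof of Lemma~\ref{lem:height} can be defined on all
vertices with $(\Delta+1)^{2p}$ colors. The maps $\rho_p=\pi_p$ then show that the graph is in $\F$.

Suppose that a graph has at most $m_{p+1}$ vertices and positive ranks $\rho_1,\dots,\rho_p$ that
satisfy (S2) and (S3). Number its vertices injectively by nondecreasing $p$-rank, and use this
numbering at all levels above $p$. The result is a scaffold. So membership in $\F$ is decidable for
such graphs, and by Lemma~\ref{lem:fold} every $p$-colored graph in $\F$ has a folding in $\F$ with
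at most $n_p$ vertices.

Let $p=|\D|^{|S^+|}$. Up to renaming, finitely many queries in $\CQ(\F)$ have at most $n_p$
quantified variables and select $S^+$, and we can list them. Let $q^*$ be their conjunction, with
disjoint sets of quantified variables. It is in $\CQ(\F)$ and selects $S^+$. By
Lemma~\ref{lem:expl} with $S^-=\emptyset$, every query in $\CQ(\F)$ that selects $S^+$ contains one
of the listed queries, and hence it contains $q^*$.

For item 2, fix $d\ge2$. Let $\D$ have a fact $R(a)$ and the facts $P_i(i)$ and $E(i,j)$ for
distinct $i,j\in\{1,\dots,d\}$, where $a$ is a further element. Let $S^+=\{a\}$, and suppose that
$q^*(x)$ is canonical. Each of its variables satisfies at most one $P_i$, and $x$ satisfies none.

Consider the rooted $d$-colored trees with all leaves at depth $s$ in which every inner vertex has
one child of each other color. Together with the atom $R(x)$, such a tree is a query that selects
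$a$, so it maps homomorphically to $q^*$. Let $Z_s$ be the set of all images of roots under these
homomorphisms. The sets $Z_0\supseteq Z_1\supseteq\cdots$ are nonempty and finite, so $Z_s=Z_{s+1}$
for some $s$. Every variable in $Z_{s+1}$ has $d-1$ distinct neighbors in $Z_s$. Thus $G(q^*)$ has a
subgraph of minimum degree at least $d-1$, and $\scol_1(G(q^*))\ge d$. Since $d$ is arbitrary, the
class does not have bounded expansion.
\end{proof}

\section{Future work}\label{sec:future}

The folded test is elementary but far from practical, and we do not know the exact complexity of
the problem that it solves. Our bounds on $\scol_r$ also grow quickly with $r$. We do not know
whether the planar CQs have a decidable relaxation of polynomial expansion. Its queries would have
sublinear separators, which would make them cheaper to evaluate.

We also do not know whether every class of bounded expansion has a decidable relaxation of bounded
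expansion. The first case that our construction does not cover is that of the Cartesian products of
a tree and a path.

\end{document}
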